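# SHARP WORST-CASE GAPS FOR SISO MULTI-DISK $\mathcal H_\infty$ CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The value of a multi-disk $\mathcal H_\infty$ problem is bounded below by what can be achieved at one frequency, or with only some of the objectives. This paper determines how badly such bounds can fail for SISO problems with stable rational data and weights of common order $n$. First, for two disks, the worst ratio of the optimum to the best single-frequency or single-objective bound has exact order $e^{4Gn/\pi}/\sqrt n$, where $G$ is Catalan's constant. A chain of $n$ integrators attains this order. Second, for arbitrarily many disks, the worst ratio of the optimum to that of the hardest $k$ objectives is $2+\cosh\Theta(n/k)$ for $n\ge3$, $k\ge2$. If all the data have common order $n$, then $\Theta(n)$ objectives are sufficient, and in general necessary, to determine the optimum to any fixed relative accuracy.

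**Key words:** $\mathcal H_\infty$ Control, Multiobjective Optimization, Performance Limitations, Helly-Type Theorems.

## 1. INTRODUCTION

A multi-disk $\mathcal H_\infty$ problem asks for one controller that keeps $m$ closed-loop transfer functions small. Hu, Salcudean and Loewen (1996), extending Holohan and Safonov (1992), showed that a continuous optimizer of the SISO problem is either all-pass or has its cost decided at a single frequency. In the second case their Corollary 1 gives the two-disk value explicitly, and Helly's theorem in the plane shows that three objectives determine the value for any $m$. They give no value in the all-pass case. Other work on the problem has concentrated on optimality conditions and algorithms (Norman and Boyd, 1989; Dym et al., 2002; Apkarian and Noll, 2006). This paper determines how much of the two single-frequency conclusions survives in general.

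First, the two-disk formula is compared with the true optimum. Even when it is supplemented by both one-disk optima, it can be too small by a factor of order $(3.2099\ldots)^n/\sqrt n$ for weights of order $n$, and no larger order is possible. The closest results known to us are on interpolation of weighted Hardy spaces (Cwikel et al., 1992; Kislyakov and Xu, 1994). They control the relevant splitting of analytic functions by a BMO norm, without a sharp dependence on degree. The exponential base occurs in other extremal problems for polynomials (Boyd, 1992; Beckermann, 2000).

Second, the optimum is compared with that of the hardest $k$ objectives. Helly's theorem does not apply, since the controller ranges over an infinite-dimensional space. When all the data have order $n$, one can instead sparsify their coefficient vectors. General results then give a factor $1+\varepsilon$ with $\varepsilon^{-O(n)}$ objectives (Agarwal et al., 2004), or a factor $O(\sqrt n)$ with $O(n)$ objectives (Barvinok, 2014). Here a factor $1+\varepsilon$ is obtained with $O(n\varepsilon^{-3/2})$ objectives, and the dependence on $n$ is optimal. When only the weights have order $n$, the worst factor is $2+\cosh\Theta(n/k)$, uniformly in $n\ge3$ and $k\ge2$.

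Section 2 fixes notation and quotes the function theory needed. Section 3 treats two disks, Section 4 treats many disks, and Section 5 lists what remains open.

## 2. SOME PRELIMINARIES

Let $\mathbb D$ be the unit disk, $\mathbb T$ its boundary and $\mathcal A_0$ the disk algebra. The mean of $f$ on $\mathbb T$ is $\langle f\rangle$, and its Poisson integral is $\mathcal P[f]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The data $a_i,b_i$, $i\in\underline m=\{1,\dots,m\}$, are rational with no poles in $\overline{\mathbb D}$. For nonempty $S\subset\underline m$ and $k\geq1$, define

$$\gamma(S)=\inf_{q\in\mathcal A_0}\max_{i\in S}\|a_iq-b_i\|_\infty,\qquad \gamma=\gamma(\underline m),\qquad \gamma_k=\max_{|S|\le k}\gamma(S).$$

The single-frequency bound is

$$\gamma_0=\sup_{z\in\mathbb T}\,\min_{x\in\mathbb C}\,\max_i|a_i(z)x-b_i(z)|.$$

If $m=2$ and $a_1,a_2$ have no common zero on $\mathbb T$, then

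$$\gamma_0=\left\|\frac{a_1b_2-a_2b_1}{|a_1|+|a_2|}\right\|_\infty. \tag{1}$$

The square of (1) is the formula of Hu et al. (1996).

The *weights have order $n$*, where $n\ge1$, if all $a_i$ can be written over one stable denominator $d$, with $d$ and the numerators of degree at most $n$. The *problem has order $n$* if this holds for the $a_i$ and $b_i$ together. Under the standard Youla parametrization, a generalized plant with $n_0$ states gives a problem of order $2n_0$, however many channels it has.

Allowing $q\in\mathcal H_\infty$ does not change $\gamma(S)$, as one sees from $q(rz)$ with $r\uparrow1$. For real data, $q$ may be taken real by symmetrization. Replacing $q$ by $dq$ makes the $a_i$ polynomials. For $\eta>0$, the Fejér–Riesz theorem then gives polynomials $P_i$ of degree at most $n$, with no zeros in $\overline{\mathbb D}$, such that

$$|P_i|^2=|a_i|^2+\eta\quad\text{on }\mathbb T. \tag{2}$$

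**Lemma 1** (Garnett, 1981): (a) For $f\in L^\infty(\mathbb T)$, the distance from $f$ to $\mathcal H_\infty$ is the supremum of $|\frac1{2\pi}\int_{\mathbb T}fh\,dz|$ over polynomials $h$ with $\|h\|_1\le1$.

(b) If a positive measure $\mu$ on $\mathbb D$ gives mass at most $Ar$ to every disk of radius $r$, then $\int|h|\,d\mu\le CA\|h\|_1$ for $h\in\mathcal H_1$.

**Lemma 2** (Uchiyama, 1980; see Rutsky, 2017, estimate (1)): Let finitely many $f_l\in\mathcal H_\infty$ satisfy $0<\delta\le\max_l|f_l|\le1$ on $\mathbb D$. Then there are $g_l\in\mathcal H_\infty$ with $\sum f_lg_l=1$ and $\sum|g_l|\le C\delta^{-C}$. The constant does not depend on the number of functions.

## 3. TWO-DISK $\mathcal H_\infty$ CONTROL PROBLEMS

Put $G=\sum_{l\ge0}(-1)^l(2l+1)^{-2}$ and $\kappa=e^{4G/\pi}=3.2099\ldots$. We shall join two one-disk solutions along the curve where the weights have equal modulus. The next two lemmas bound the cost of doing so.

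**Lemma 3:** The function

$$\Delta(\alpha,\beta)=\big\langle\,\big|\log|1-\alpha z|-\log|1-\beta z|\big|\,\big\rangle$$

is continuous on $\overline{\mathbb D}\times\overline{\mathbb D}$. Its maximum is $\log\kappa$, attained exactly when $\beta=-\alpha\in\mathbb T$.

**Proof:** The Fourier series of $\log|1-\alpha z|$ shows that it has mean zero and is continuous in $\alpha$ as an element of $L^2$. For $\alpha\ne\beta$, the difference of the logarithms is positive on an arc, which we rotate to $|\theta|<\varphi$, $0<\varphi<\pi$. Then $\Delta=L(\beta)-L(\alpha)$, where

$$L(\alpha)=-\frac1\pi\int_{-\varphi}^{\varphi}\log|1-\alpha e^{j\theta}|\,d\theta=\frac2\pi\sum_{l\ge1}\frac{\operatorname{Re}(\alpha^l)\sin l\varphi}{l^2}.$$

The function $L$ is harmonic, and $\log|1-e^{j\theta}|$ increases strictly with $|\theta|\le\pi$. Hence $L$ has its unique maximum at $1$ and its unique minimum at $-1$. This gives

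$$\Delta\le\frac4\pi\sum_{l\text{ odd}}\frac{\sin l\varphi}{l^2}.$$

The right side has derivative $\frac2\pi\log\cot(\varphi/2)$, so its unique maximum is $4G/\pi$, at $\varphi=\pi/2$. ■

**Lemma 4:** Let $P_1,P_2$ be polynomials of degree at most $n$, with no zeros in $\overline{\mathbb D}$ and with nonconstant ratio. Put $u=\log|P_1/P_2|$, $w=\mathcal P[|u|]$ and $\Gamma=\{z\in\mathbb D:u(z)=0\}$. Then

$$\int_\Gamma e^w|h|\,|dz|\le C\frac{\kappa^n}{\sqrt n}\|h\|_1,\qquad h\in\mathcal H_1. \tag{3}$$

**Proof:** The statement is invariant under automorphisms $\phi$ of $\mathbb D$, with $h$ replaced by $(h\circ\phi)\phi'$. Write

$$u=u(0)+\sum_{l=1}^nu_l,\qquad u_l=\log\left|\frac{1-\alpha_lz}{1-\beta_lz}\right|,\qquad\alpha_l,\beta_l\in\mathbb D.$$

If $0\in\Gamma$, then

$$\frac{w(0)}n\le\frac1{n^2}\sum_{l,l'}\Delta(\alpha_l,\beta_{l'})\le\log\kappa. \tag{4}$$

By invariance, $w\le n\log\kappa$ on all of $\Gamma$. Moreover, $\Gamma$ lies on a real algebraic curve of degree at most $2n$. By Crofton's formula its length in any disk of radius $r$ is at most $Cnr$, so Lemma 1(b) gives

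$$\int_\Gamma|h|\,|dz|\le Cn\|h\|_1. \tag{5}$$

Suppose that (3) holds with no absolute constant, and take a sequence of pairs whose best constants tend to infinity. By (5), $n\to\infty$ and $\sup_\Gamma w/n\to\log\kappa$. Apply automorphisms so that $0\in\Gamma$ and $w(0)/n\to\log\kappa$.

By (4) and Lemma 3, any joint weak limits of the empirical distributions of the $\alpha_l$ and the $\beta_l$ are antipodal point masses on $\mathbb T$. After passing to a subsequence and rotating, these are at $-1$ and $1$, respectively. Thus

$$u/n\to u_*=\log\left|\frac{1+z}{1-z}\right|\quad\text{in }L^1(\mathbb T).$$

It follows that $u/n\to u_*$ and $w/n\to w_*=\mathcal P[|u_*|]$ locally uniformly in $\mathbb D$, with all derivatives.

We claim that if $z_n\in\Gamma$ and $w(z_n)/n\to\log\kappa$ along a subsequence, then $z_n\to0$. Assume instead that $z_n\to\zeta\ne0$, where by symmetry $\operatorname{Re}\zeta\le0$. Moving $z_n$ to the origin replaces each parameter $\alpha$, and likewise each $\beta$, by

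$$\alpha'=\frac{\alpha-\bar z_n}{1-\alpha z_n},\qquad\text{where}\quad|\alpha'+\bar z_n|=\frac{|\alpha|(1-|z_n|^2)}{|1-\alpha z_n|}. \tag{6}$$

Along a further subsequence, the $\alpha_l'$ and $\beta_l'$ must again concentrate at antipodal points.

If $|\zeta|<1$, then $u_*(\zeta)=0$, so $\zeta=jy$ with $y$ real. The two points are $(-1+jy)/(1+jy)$ and $(1+jy)/(1-jy)$. They are antipodal only for $y=0$, a contradiction.

If $|\zeta|=1$, then (6) shows that the $\beta_l'$ concentrate at $-\bar\zeta$, so the $\alpha_l'$ concentrate at $\bar\zeta$. For all but $o(n)$ indices we therefore have $|1-\alpha_lz_n|\le1-|z_n|^2$ and $|1-\beta_lz_n|\ge1$. Put $\Lambda=-\log(1-|z_n|)\to\infty$. These indices have $u_l(z_n)\le-\Lambda+\log2$, while every index has $u_l(z_n)\le\Lambda+\log2$. Hence $u(z_n)<0$ eventually, contradicting $z_n\in\Gamma$. This proves the claim.

By the claim and (5), for each fixed $\delta>0$ the part of $\Gamma$ in $|z|\ge\delta$ contributes $o(\kappa^n/\sqrt n)\|h\|_1$ to (3).

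On $\mathbb T$, the function $|u_*|$ is even in $\theta$, $\pi$-periodic and strictly decreasing on $(0,\pi/2)$. Therefore

$$w_*(z)=\log\kappa+\lambda\operatorname{Re}z^2+O(|z|^4),\qquad\lambda>0.$$

Fix $\delta$ small. For large $n$, the part of $\Gamma$ in $|z|<\delta$ lies on an arc $\{g_n(y)+jy:|y|\le\delta\}\subset\Gamma$, where $g_n\to0$ in $C^2$. The function $W_n(y)=w(g_n(y)+jy)$ satisfies $W_n\le n\log\kappa$ and $W_n''\le-\lambda n$. Hence $\int e^{W_n}dy\le C\kappa^n/\sqrt n$. Since $|h|\le C\|h\|_1$ on this arc, the best constants in (3) stay bounded, a contradiction. ■

**Theorem 1:** Let $\rho(n)$ be the least number such that $\gamma\le\rho(n)\max\{\gamma_0,\gamma_1\}$ for every two-disk problem with weights of order $n$. Then

$$\frac{\kappa^n}{4\sqrt{\pi(n+1)}}\le\rho(n)\le C\frac{\kappa^n}{\sqrt n}.$$

The lower bound holds already for a real problem of order $n$.

**Proof:** The lower bound is Example 1 below. For the upper bound, it suffices by scaling to treat $\gamma_0,\gamma_1<1$, with polynomial $a_i$. Choose $q_i\in\mathcal A_0$ with $\|a_iq_i-b_i\|_\infty<1$. At each point of $\mathbb T$, some $x$ satisfies $|a_i||q_i-x|<2$ for both $i$. Thus, for small $\eta$ in (2),

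$$\min_i|P_i|\cdot|q_1-q_2|\le5\quad\text{on }\mathbb T. \tag{7}$$

If $P_1/P_2$ is constant, the $q_i$ belonging to the larger weight gives $\gamma\le6$.

Otherwise, use the notation of Lemma 4. Let $\psi=q_1$ where $u>0$ and $\psi=q_2$ where $u<0$. By (7), $|a_i\psi-b_i|\le6$ almost everywhere on $\mathbb T$ for both $i$. Let $F$ be the outer function with $|F|=\max_i|P_i|$ on $\mathbb T$. It is invertible in $\mathcal A_0$, since this modulus is positive and Lipschitz. By (7), $|F(q_1-q_2)|\le5e^{|u|}$ on $\mathbb T$, and hence $|F(q_1-q_2)|\le5e^w$ in $\mathbb D$.

For a polynomial $h$, Cauchy's theorem on the regions $u>0$ and $u<0$ gives

$$\left|\int_{\mathbb T}F\psi h\,dz\right|\le5\int_\Gamma e^w|h|\,|dz|.$$

Lemmas 1(a) and 4 provide $g\in\mathcal H_\infty$ with $\|F\psi-g\|_\infty\le C\kappa^n/\sqrt n$. Since $|a_i|\le|F|$ on $\mathbb T$, the parameter $q=g/F$ has cost at most $6+C\kappa^n/\sqrt n$. ■

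**Example 1:** Use the half-plane variable $s=(1-z)/(1+z)$. Let $D$ be the Butterworth polynomial, the monic Hurwitz polynomial with $|D(j\omega)|^2=1+\omega^{2n}$. Write $D^2=N_2-s^nN_1$ with $\deg N_2<n$, and set

$$a_1=\frac1D,\qquad a_2=\frac{s^n}D,\qquad b_1=\frac{N_1}D,\qquad b_2=\frac{N_2}D.$$

Then $a_1b_2-a_2b_1=1$, and $|a_1|^2+|a_2|^2=1$ on the imaginary axis. By (1), $\gamma_0=1$. Also $|b_1(\infty)|=|b_2(0)|=1$. The parameters

$$q_1=\frac{(b_1-b_1(\infty))D}{(1+\delta s)^n},\qquad q_2=\frac{(b_2-b_2(0))D}{(s+\delta)^n},\qquad\delta\downarrow0,$$

show that $\gamma_1\le1$.

For any $q\in\mathcal A_0$, the functions $T_i=a_iq-b_i$ satisfy $s^nT_1-T_2=D$, so

$$\frac{D^2s^{-n}}{(1+s)^2}=\frac{DT_1}{(1+s)^2}-\frac{Ds^{-n}T_2}{(1+s)^2}.$$

Integrate along $s=e^{j\theta}$, $|\theta|\le\pi/2$, where $D^2s^{-n}=|D|^2$. On the right, move the first contour to the part $|\omega|\le1$ of the imaginary axis, where $|D|\le\sqrt2$. Move the second to $|\omega|\ge1$, where $|Ds^{-n}|\le\sqrt2$. This yields

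$$\int_{-\pi/2}^{\pi/2}\frac{|D(e^{j\theta})|^2}{4\cos^2(\theta/2)}\,d\theta\le\sqrt2\,\pi\max_i\|T_i\|_\infty. \tag{8}$$

The real factors of $D$ have the form $s+1$ or $s^2+2\sigma s+1$ with $\sigma>0$. Factor by factor, $|D(e^{j\theta})|^2\ge D(1)^2\cos^n\theta$. Poisson's formula gives

$$\log D(1)^2=\frac1\pi\int_{\mathbb R}\frac{\log(1+\omega^{2n})}{1+\omega^2}\,d\omega\ge\frac{4n}\pi\int_1^\infty\frac{\log\omega}{1+\omega^2}\,d\omega=n\log\kappa.$$

Wallis' inequality $\int_{-\pi/2}^{\pi/2}\cos^n\theta\,d\theta\ge\sqrt{2\pi/(n+1)}$ and (8) now give $\gamma\ge\kappa^n/(4\sqrt{\pi(n+1)})$.

For $n=10$, the formula (1) equals $1$ while the optimum exceeds $4900$. The pairs $(T_1,T_2)$ are the solutions of the Bezout equation for the normalized coprime factors of the plant $1/s^n$, so the example describes a chain of $n$ integrators.

## 4. MULTI-DISK $\mathcal H_\infty$ CONTROL PROBLEMS

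We need to approximate the envelope of many polynomials by that of a few. Lemma 5 does this in geometric mean with any number of polynomials. Lemmas 6 and 7 do it uniformly with a number proportional to $n$.

**Lemma 5:** Let $P_i$, $i\in\underline m$, be polynomials of degree at most $n$ with no zeros in $\overline{\mathbb D}$. Let $f_S$ be the outer function with boundary modulus $\max_{i\in S}|P_i|/\max_{i\in\underline m}|P_i|$. For every integer $l\ge1$ and every $z\in\mathbb D$,

$$\max_{|S|\le l}|f_S(z)|\ge e^{-Cn/l}.$$

**Proof:** After an automorphism we may take $z=0$. The functions

$$u_i=\mathcal P[\log\max_{i'}|P_{i'}|]-\log|P_i|$$

are nonnegative and harmonic. Put $r=1-1/(2l)$. Since $|1-rx|\ge r|1-x|$ for $|x|\le1$, we have $|P_i(r\zeta)|\ge r^n|P_i(\zeta)|$ for $\zeta\in\mathbb T$. Consequently

$$\big\langle\min_iu_i(r\zeta)\big\rangle\le n\log(1/r)\le n/l.$$

Averaging over rotations gives equally spaced points $\zeta_1,\dots,\zeta_l$ and indices $i_1,\dots,i_l$ with $\sum_tu_{i_t}(r\zeta_t)\le n$. The Poisson kernel at $r\zeta_t$ is at least $cl$ on the arc of length $2\pi/l$ centred at $\zeta_t$. For $S=\{i_1,\dots,i_l\}$, it follows that

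$$-\log|f_S(0)|=\big\langle\min_{i\in S}u_i\big\rangle\le\frac Cl\sum_tu_{i_t}(r\zeta_t)\le\frac{Cn}l.\quad■$$

The use of disks, annuli and a square substitution below follows ideas from smooth parametrization (see Binyamini and Novikov, 2019).

**Lemma 6:** Let $p_i$ be finitely many polynomials of degree at most $n$, not all zero. Then $[0,1]$ is covered by at most $Cn$ annuli $\{r\le|z-x_0|\le R\}$, with $x_0$ real and $0\le r<R<\infty$, each of which has an index $i_0$ such that

$$\max_i|p_i|\le2|p_{i_0}|\quad\text{on }\{r/2\le|z-x_0|\le2R\}. \tag{9}$$

**Proof:** Cancel common zeros. Then $V=\log\max_i|p_i|$ is continuous and subharmonic. Its Riesz measure $\mu$ has no atoms and has mass at most $n$. Call an annulus *light* if

$$\mu(\Omega)\le\varepsilon_0,\qquad\Omega=\{r/100<|z-x_0|<100R\}.$$

*Step 1: light annuli satisfy (9) if $\varepsilon_0$ is a small absolute constant.* Here $o(1)$ denotes quantities that tend to zero with $\varepsilon_0$, uniformly in all other data. Montel's theorem and the maximum principle give the following fact. If $\Phi$ is analytic in $|\operatorname{Re}(\xi-\xi_0)|<1$, with $\Phi(\xi_0)=1$ and $|\Phi|\le1+o(1)$, then $\Phi=1+o(1)$ on the segment $[\xi_0,\xi_0+2\pi j]$.

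Take $x_0=0$. On $\Omega$ write

$$V=s'\log|z|+\operatorname{Re}\phi(z)+\int_\Omega\log|z-\zeta|\,d\mu(\zeta),$$

with $s'$ real and $\phi$ analytic. Put $g_i=p_ie^{-\phi}$. The mean of $\log\max_i|g_i|$ on $|z|=e^\tau$ is

$$M(\tau)=s'\tau+\int_\Omega\max\{\tau,\log|\zeta|\}\,d\mu(\zeta).$$

The function $M(\tau)-s'\tau$ is $\varepsilon_0$-Lipschitz. On that circle every $|g_i|$ is at most $2^{\varepsilon_0}e^{M(\tau)}$, because $|z-\zeta|\le2\max\{|z|,|\zeta|\}$.

For $r/20\le e^\tau\le20R$, choose $i$ and $\xi_0$ with $\operatorname{Re}\xi_0=\tau$ and $|g_i(e^{\xi_0})|\ge e^{M(\tau)}$. The fact above applies to

$$\Phi(\xi)=g_i(e^\xi)\,e^{-s'(\xi-\xi_0)}/g_i(e^{\xi_0}).$$

Since $\Phi(\xi_0+2\pi j)=e^{-2\pi js'}$, the integer $s$ nearest to $s'$ satisfies $s'=s+o(1)$. Hence $g_iz^{-s}$ is constant on the circle up to a factor $1+o(1)$. Its mean $c_i$, the Laurent coefficient of $z^s$ in $g_i$, therefore satisfies $|c_i|\ge(1-o(1))e^{M(\tau)-s\tau}$.

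Let $i_0$ maximize $|c_i|$ over all indices. This choice does not depend on $\tau$, so

$$\max_i|g_iz^{-s}|\le(1+o(1))|c_{i_0}|\quad\text{for } r/20\le|z|\le20R,\ z\ne0.$$

On each circle, $|g_{i_0}z^{-s}|$ is at least $|c_{i_0}|$ somewhere. Applying the same fact to $g_{i_0}z^{-s}$ shows that its modulus is at least $(1-o(1))|c_{i_0}|$ for $r/2\le|z|\le2R$, $z\neq0$. This proves (9), the centre being included by continuity if $r=0$. Fix such an $\varepsilon_0$.

*Step 2: $O(n)$ light annuli cover $[0,1]$.* We may assume $\mu(\mathbb C)>\varepsilon_0$. Let $\lambda(x)$ be the largest radius of an open disk about $x$ of mass at most $\varepsilon_0$. This function is positive and 1-Lipschitz. We shall use the following observation.

$(*)$ A subset of $[0,1]$ of diameter $L$ on which $\lambda\ge t$ is covered by $O(1+L/t)$ light annuli with $r=0$.

Select points of $[0,1]$ successively. At each step minimize $\lambda(x)$ among the points whose open disk of radius $2\lambda(x)$ misses the disks already selected. Each selected disk has mass greater than $\varepsilon_0$, so the process stops within $n/\varepsilon_0$ steps. Let $E$ consist of the selected points together with $0$ and $1$. For any $x\in[0,1]$, the first selected disk that meets the disk of $x$ is no larger than it. Hence

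$$\operatorname{dist}(x,E)\le4\lambda(x). \tag{10}$$

Cover each point of $E$ by one light disk.

For $\ell\in2^{\mathbb Z}$, an *$\ell$-cluster* is a maximal run of points of $E$ whose consecutive gaps are at most $\ell$. Any two clusters are nested or disjoint, so there are fewer than $2|E|$ distinct clusters. Summing over the gaps $g$ of $E$ gives

$$\sum_\ell\ \sum_{\ell\text{-clusters }Q}\frac{\operatorname{diam}Q}\ell=\sum_g\sum_{\ell\ge g}\frac g\ell\le2|E|. \tag{11}$$

Put $A=10^4$. To $x\in[0,1]\setminus E$ assign the scale $\ell$ with $\ell/(2A)<\operatorname{dist}(x,E)\le\ell/A$, and the $\ell$-cluster $Q$ of a nearest point of $E$.

Suppose first that $\operatorname{diam}Q\ge\ell/A^2$. By (10) and $(*)$, the points assigned to $(Q,\ell)$ are covered by $O(\operatorname{diam}Q/\ell)$ light disks. By (11), all such pairs together require $O(n)$ disks.

Suppose next that $\operatorname{diam}Q<\ell/A^2$. Then $Q\ne E$, since $\ell<A$. Put $x_Q=\min Q$ and

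$$\Omega_Q=\{2\operatorname{diam}Q<|z-x_Q|<\tfrac13\operatorname{dist}(Q,E\setminus Q)\}.$$

These sets are pairwise disjoint. Indeed, if $Q'\subsetneq Q$, then $\Omega_{Q'}$ lies within $\frac43\operatorname{diam}Q$ of $x_Q$. If $Q$ and $Q'$ are disjoint, both outer radii are at most $|x_Q-x_{Q'}|/3$.

Cut each $\Omega_Q$ by at most $\mu(\Omega_Q)/\varepsilon_0$ concentric circles into open annuli of mass at most $\varepsilon_0$. There are $O(n)$ cuts and pieces in all. Shrink each piece by a factor $100$ at both ends, and retain it as a light annulus if it is nondegenerate.

For the point $x$ under consideration, $t=|x-x_Q|$ lies between $\operatorname{dist}(x,E)$ and $2\operatorname{dist}(x,E)$. Thus $\lambda(x)\ge t/8$, and $[t/200,200t]$ lies between the two radii of $\Omega_Q$. Either $x$ belongs to a retained annulus, or $t$ is within a factor $100$ of a cutting radius. By $(*)$, the latter points require $O(1)$ disks per cut. ■

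**Lemma 7:** Let $\nu\in\{1,2\}$, and let $v_i$, $i\in\underline m$, be rows of $\nu$ polynomials of degree at most $n$. For $0<\varepsilon\le1$ there is a set $S$ with $|S|\le Cn\varepsilon^{1/2-\nu}$ such that

$$\max_{i\in\underline m}|v_i(z)x|\le(1+\varepsilon)\max_{i\in S}|v_i(z)x|,\qquad z\in\mathbb T,\ x\in\mathbb C^\nu.$$

**Proof:** Two Möbius images of $[0,1]$ cover $\mathbb T$. After clearing a common denominator, we may therefore work on $[0,1]$. Assume that not all rows vanish. If $\nu=2$ and all $2\times2$ minors vanish identically, the rows are polynomial multiples of one polynomial row, and the case $\nu=1$ applies.

Otherwise apply Lemma 6 to the $\nu\times\nu$ minors, whose degrees are at most $2n$. It suffices to select $O(\varepsilon^{1/2-\nu})$ rows for one annulus, which we centre at $0$. Let $M(z)$ be the matrix of its dominant minor. By Cramer's rule, $v_i=g_iM$, where the entries of $g_i$ are analytic and bounded by $2$ on the enlarged annulus in (9). The unit rows occur among the $g_i$.

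By homogeneity it suffices to treat $f_i=|g_i(z)x|^2$. Here $x=1$ if $\nu=1$, while $x=(1,\omega)^T$ or $(\omega,1)^T$ with $|\omega|\le1$ if $\nu=2$. In each case $\max_if_i\ge1$.

Using $z\mapsto-z$ and, if $r>0$, $z\mapsto rR/z$, we need only consider real $z\in[\sqrt{rR},R]$. Cauchy's formula on the two boundary circles gives

$$|g_i'|\le C(r/z^2+1/R),\qquad|g_i''|\le C(r/z^3+1/R^2),$$

where the terms in $r$ are absent if $r=0$. After the substitution $z=Rt^2$, the first two derivatives of $g_i$ in $t$ are bounded by $C$. Thus the $f_i$ have uniformly bounded first and second derivatives in the variable $y=t$ or $y=(t,\omega)$. This variable ranges over a bounded convex subset of $\mathbb R^{2\nu-1}$.

We finish with the argument of Dudley (1974). The functions $\phi_i=f_i+C|y|^2$ are convex with bounded gradients. Let $\phi=\max_i\phi_i$. At each $y$ choose an active index $i(y)$ and put $p(y)=\nabla\phi_{i(y)}(y)$. Among the points $y+p(y)$, choose a $\sqrt\varepsilon$-net of size $O(\varepsilon^{1/2-\nu})$. If $y'+p(y')$ is a net point within $\sqrt\varepsilon$ of $y+p(y)$, then convexity gives

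$$\phi(y)-\phi_{i(y')}(y)\le(p(y)-p(y'))\cdot(y-y')\le\tfrac14|y+p(y)-y'-p(y')|^2\le\frac\varepsilon4.$$

Since $\max_if_i\ge1$, the indices $i(y')$ suffice. ■

**Theorem 2:** Let $H(n,k)$ be the least number such that $\gamma\le H(n,k)\gamma_k$ for every $m$ and every problem with weights of order $n$. For $n\ge3$ and $k\ge2$,

$$2+\cosh(cn/k)\le H(n,k)\le2+\cosh(Cn/k).$$

The lower bound holds for real data. In particular, $H(n,k)\to3$ as $k\to\infty$.

**Proof:** The lower bound is Example 3 below. For the upper bound, assume $\gamma_k<1$ and take the $a_i$ polynomial. For each nonempty $S$ with $|S|\le k$, choose $q_S\in\mathcal A_0$ with cost below $1$ on $S$. If $|S|\le k-1$ and $i\in\underline m$, then

$$\max_{l\in S}|a_l|\cdot|q_S-q_{S\cup\{i\}}|<2\quad\text{on }\mathbb T. \tag{12}$$

Let $C_0$ be the constant of Lemma 7. If $k\ge2C_0n$, apply that lemma to the $a_i$ with $\varepsilon=(2C_0n/k)^2$. The resulting set has $|S|\le k/2\le k-1$. By (12), $\|a_iq_S-b_i\|_\infty\le1+2(1+\varepsilon)$ for every $i$. This is at most $2+\cosh(Cn/k)$.

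If $k<2C_0n$, take $\eta$ in (2) so small that all the inequalities (12) remain true with $P_l$ in place of $a_l$. With $f_S$ as in Lemma 5, they give

$$|f_S|\,|a_iq_S-b_i|\le3\quad\text{on }\mathbb T,\qquad|S|\le k-1,\ i\in\underline m.$$

Lemmas 5 and 2 provide $g_S\in\mathcal H_\infty$ with $\sum f_Sg_S=1$ and $\sum|g_S|\le Ce^{Cn/k}$. For $q=\sum f_Sg_Sq_S$ we obtain

$$|a_iq-b_i|=\Big|\sum_Sg_Sf_S(a_iq_S-b_i)\Big|\le3Ce^{Cn/k}.$$

Since $n/k>1/(2C_0)$, this is at most $\cosh(C'n/k)$ for an absolute $C'$. ■

The limiting factor $3$ disappears when the order of the $b_i$ is also bounded.

**Theorem 3:** For $n\ge3$ and $0<\varepsilon\le1$, let $N(n,\varepsilon)$ be the least $k\geq1$ such that $\gamma\le(1+\varepsilon)\gamma_k$ for every $m$ and every problem of order $n$. Then

$$cn\varepsilon^{-1/2}\le N(n,\varepsilon)\le Cn\varepsilon^{-3/2}.$$

Moreover, one set of at most $Cn\varepsilon^{-3/2}$ objectives approximates $\max_i|a_iq-b_i|$ within a factor $1+\varepsilon$ for every $q$ and at every frequency.

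**Proof:** Apply Lemma 7 to $v_i=(da_i,db_i)$ and $x=(q(z),-1)^T$. This gives the upper bound and the last statement. Example 2 below shows that every admissible $k\ge2$ satisfies $\cosh(c_0n/k)\le1+\varepsilon$, and hence $k\ge c_0n/\sqrt{2\varepsilon}$. Taking $k=2N(n,\varepsilon)$ gives the lower bound. ■

**Example 2:** This example is based on Bode's sensitivity integral. For $n\ge3$ and $k\ge2$, put

$$M=\min\{k,\lfloor(n+1)/2\rfloor\}\ge2,\qquad L=\left\lfloor\frac{n-1}{2M-2}\right\rfloor\ge\frac n{6M}.$$

The Fejér polynomial $F_M$, defined by $F_M(\sin t)=\big(\sin Mt/(M\sin t)\big)^2$, has degree $2M-2$. It satisfies

$$F_M(0)=1,\qquad0\le F_M(y)\le\exp(-c\min\{1,M^2y^2\}),\quad|y|\le1.$$

For $\varphi\in[0,\pi]$, the Fejér–Riesz theorem gives a real polynomial $p_\varphi$ of degree at most $n-1$ with

$$|p_\varphi(e^{j\theta})|^2=F_M\big((\cos\theta-\cos\varphi)/2\big)^L.$$

Given $\varphi_1,\dots,\varphi_k$, the inequalities $|\cos\theta-\cos\varphi_l|\ge1/(4k)$ hold simultaneously on at least a fraction $3/(2\pi)$ of the circle. Hence, for a small absolute $c_0>0$,

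$$\big\langle\log\max_l|p_{\varphi_l}|\big\rangle\le-\frac{cLM^2}{k^2}\le-c'\min\left\{\frac nk,\frac{n^2}{k^2}\right\}<\log\delta,\qquad\delta=\frac1{\cosh(c_0n/k)}.$$

Take an outer function with modulus proportional to $1/(\max_l|p_{\varphi_l}|+\eta)$, where $\eta>0$ is small. After normalization it gives $\sigma_0\in\mathcal H_\infty$ with

$$\sigma_0(0)=1,\qquad\|p_{\varphi_l}\sigma_0\|_\infty\le\delta,\quad l\in\underline k. \tag{13}$$

Now set $a_\varphi=zp_\varphi$ and $b_\varphi=p_\varphi$, with $\varphi$ in a finite grid of $[0,\pi]$. This is a real problem of order $n$. Its errors are $-p_\varphi\sigma$, where $\sigma=1-zq$ is arbitrary subject to $\sigma(0)=1$. By (13), $\gamma_k\le\delta$. On the other hand, $\gamma\ge\min_{\mathbb T}\max_\varphi|p_\varphi|$, which tends to $1$ as the grid is refined. Thus any constant $H$ with $\gamma\le H\gamma_k$ for all these problems is at least $\cosh(c_0n/k)$.

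**Example 3:** Keep $p_\varphi$, $a_\varphi$ and $\delta$ from Example 2. For $0<r<1$, use the real-rational targets

$$b_\varphi=p_\varphi\big(1+\delta(1-B_\varphi)\big),\qquad B_\varphi(z)=\prod_\pm\frac{r-e^{\pm j\varphi}z}{1-re^{\pm j\varphi}z}.$$

The errors are now $-p_\varphi\big(\sigma+\delta(1-B_\varphi)\big)$. Each Blaschke factor satisfies

$$\left|1-\frac{r-x}{1-rx}\right|\le\min\left\{2,\frac{2(1-r)}{r|1-x|}\right\},\qquad x\in\mathbb T. \tag{14}$$

Fix a small $\eta>0$. We choose $r$ close to $1$, depending only on $\eta$ and $k$, and then choose a sufficiently fine grid.

By (14), $B_\varphi(e^{\pm j\varphi})\to-1$ as $r\to1$, uniformly for $\varphi\in[\eta,\pi-\eta]$. We may therefore arrange that the grid point $\varphi$ nearest to $|\theta|$ satisfies $|p_\varphi(e^{j\theta})|\ge1-\eta$ for every $\theta\in[-\pi,\pi]$, and $|B_\varphi(e^{j\theta})+1|\le\eta$ whenever $|\theta|\in[\eta,\pi-\eta]$. Since $\langle\sigma+2\delta\rangle=1+2\delta$ for every $q$, averaging gives

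$$\gamma\ge1+2\delta-C\eta. \tag{15}$$

Now take any $k$ grid points $\varphi_l$, and let $\sigma_0$ be as in (13). Define

$$\chi=\prod_{l=1}^k\prod_\pm\left(\frac{1-e^{\pm j\varphi_l}z}2\right)^{\eta/k},\qquad\sigma_1=\chi\sigma_0-\delta(1-\chi).$$

We have $|\chi|\le1$ and $|\arg\chi|\le\pi\eta$, so $|\chi|+|1-\chi|\le1+\pi\eta$. The modulus of $\chi$ is at most that of each of its factors. By (14), $\|\chi(1-B_{\varphi_l})\|_\infty\le\eta$ once $r$ is close enough to $1$, uniformly in the chosen points. The identity

$$\sigma_1+\delta(1-B_{\varphi_l})=\chi\sigma_0-\delta(1-\chi)B_{\varphi_l}+\delta\chi(1-B_{\varphi_l}),$$

together with (13) and $|p_\varphi|\le1$, bounds each of the $k$ errors by $\delta+C\eta$.

Finally, $\chi(0)=4^{-\eta}$, so adding a constant of size $O(\eta)$ to $\sigma_1$ restores the condition $\sigma(0)=1$. Hence $\gamma_k\le\delta+C\eta$. Combining this with (15) and letting $\eta\to0$ gives

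$$H(n,k)\ge\frac{1+2\delta}\delta=2+\cosh(c_0n/k).$$

## 5. CONCLUDING REMARKS

For weights of order $n$, the two-disk formula of Hu et al. (1996), combined with the one-disk optima, estimates the optimum within a factor of exact worst-case order $\kappa^n/\sqrt n$. The three objectives that suffice in the single-frequency case must in general be replaced by a number proportional to $n$, even for a constant-factor estimate. That number does not depend on $m$.

The best constants in Theorems 1 and 2 have not been identified. The exponent of $1/\varepsilon$ in Theorem 3 has only been placed between $1/2$ and $3/2$. Matrix-valued Youla parameters are not covered.
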